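# Topological Limits on the Conditioning of Joint Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sensors observe an event governed by $K$ parameters, their concatenated outputs trace a *joint manifold*. Davenport, Hegde, Duarte and Baraniuk asserted that its condition number is at most that of the worst sensor. We ask whether any bound of this kind holds when the correspondence between the sensors may be chosen optimally. The answer depends on the topology of the parameter space. For spheres and closed surfaces, two sensors can always be aligned so that the bound holds up to a constant depending only on the parameter space. For every closed 3-manifold other than the sphere, there are sensors with condition number at most 1 and volume at most $V$ for which every correspondence gives condition number $e^{\Omega(V)}$. In each dimension $K\ge4$ there is a fixed parameter space for which no computable function of $V$ is an upper bound. The same lower bounds hold for the ratio of geodesic to Euclidean distance between nearby points, which governs Isomap.

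## 1 Introduction

A signal that depends smoothly on $K$ parameters typically sweeps out a $K$-dimensional manifold. How well this manifold can be learned or compressed depends on its *condition number* $1/\tau$, where the *reach* $\tau$ is the radius of its largest embedded normal tube [1, 2]. A small condition number keeps Isomap [3] from connecting unrelated parts of the manifold, and it enters the standard guarantees for random projections [4].

With $J$ sensors there are $J$ such manifolds. Davenport, Hegde, Duarte and Baraniuk [5, 6] concatenate corresponding points to form a joint manifold. Theorem 2.2 of [5] asserts that, for any diffeomorphic correspondence, its reach satisfies
$$\tau^*\ge\min_j\tau_j. \tag{1}$$
The proof splits a normal vector of the joint manifold into normal vectors of the components. This step fails already for the vector $(1,-1)$ and the diagonal of $\mathbb R\times\mathbb R$, and two unit circles matched by a sharply bent reparametrization violate (1). Such an example, however, only shows that a correspondence can be poorly chosen. In [5] the correspondence may come from a *manifold alignment* procedure [7, 8], so one may hope that a good alignment restores (1), at least approximately.

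In this work we show that topology can defeat every alignment. For $K\le3$ we determine exactly which closed parameter spaces allow two sensors to be aligned so that (1) holds up to a constant: the circle, the surfaces, and $S^3$. For every other closed 3-manifold, including the rotation group $SO(3)$, the best achievable condition number can be exponential in the volume of a sensor. The same holds for tori of every dimension $K\ge3$. For $K\ge4$ it can exceed any computable function of the volume, even when the parameter space and all sensors but one are fixed.

Earlier work controls the reach of the image of a manifold under a given, well-behaved map [1, 9]. We know of no earlier bound for the best joint manifold over all correspondences. The closest results come from quantitative topology. Nabutovsky [10] used undecidability to show that isotopies of thick spheres can require noncomputably small thickness. Lishak and Nabutovsky [11] constructed metrics on $S^4$ between which every diffeomorphism has an enormous bi-Lipschitz constant. Such distortion need not harm the joint manifold, as our positive result for spheres shows. Freedman and Krushkal [12] used repeated doubling to force exponentially thin embeddings of complexes. We borrow the doubling idea and Nabutovsky's use of undecidability, and combine the latter with constructions of Markov [13] and Levitt [14].

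Section 2 gives definitions and two lemmas. Section 3 proves the lower bounds. Section 4 constructs good alignments for spheres and surfaces, and Section 5 discusses what remains open.

## 2 Aligned joint manifolds

Throughout, the parameter space $\Theta$ is a smooth, closed, connected manifold of dimension $K$. A *copy* of $\Theta$ is a smooth submanifold of a Euclidean space that is diffeomorphic to $\Theta$. We write $d_{\mathcal M}$ for geodesic distance and $L(\gamma)$ for the length of a curve.

**Definition 2.1.** Let $\mathcal M_j\subset\mathbb R^{N_j}$, $1\le j\le J$, be copies of $\Theta$, with reaches $\tau_j$. An **alignment** is a choice of diffeomorphisms $\psi_j:\mathcal M_1\to\mathcal M_j$ for $j\ge2$. Its **joint manifold** is
$$\mathcal M^*=\{(x,\psi_2(x),\dots,\psi_J(x)):x\in\mathcal M_1\}\subset\mathbb R^{N^*},\qquad N^*=\textstyle\sum_jN_j .$$

Each projection $\mathcal M^*\to\mathcal M_j$ is a diffeomorphism that does not increase length. We write $\gamma_j$ for the projection of a curve $\gamma$.

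We use the following facts from [1, 2]. The reach of $\mathcal M$ is given by
$$\frac1\tau=\sup_{p\ne q}\frac{2\operatorname{dist}(q-p,\,T_p\mathcal M)}{\|q-p\|^2}. \tag{2}$$
Unit-speed geodesics have acceleration at most $1/\tau$, and $d_{\mathcal M}(p,q)\le2\|p-q\|$ whenever $\|p-q\|\le\tau/2$. If $\tau\ge1$, the sectional curvatures therefore lie in $[-2,1]$ and closed geodesics have length at least $2\pi$. By Klingenberg's lemma, the injectivity radius is then at least $\pi$.

Reach can be spoiled by a single tiny bend. We prove our lower bounds for a more robust quantity.

**Definition 2.2.** The **separation ratio** of $\mathcal M^*$ is
$$\beta=\inf_{p\ne q}\frac{\|p-q\|}{\min\{1,d_{\mathcal M^*}(p,q)\}}\in(0,1].$$

Treating the cases $\|p-q\|\le\tau^*/2$ and $\|p-q\|>\tau^*/2$ separately gives
$$\min\{1,\tau^*\}\le2\beta. \tag{3}$$
If $\beta<\epsilon$, then some pair has both $\|p-q\|<\epsilon$ and $\|p-q\|/d_{\mathcal M^*}(p,q)<\epsilon$. The latter ratio is the measure of Isomap's accuracy in [5, Section 3.2].

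Our first lemma says that, unless $\beta$ is small, every loop factors into short loops that stay close to it.

**Lemma 2.1.** *Suppose $\tau_1,\tau_2\ge1$ and $0<r\le1\le R$. Let $\gamma$ be a loop in $\mathcal M^*$ of Euclidean diameter at most $R$. There are piecewise smooth loops $\lambda^1,\dots,\lambda^s$ with the same base point, each of length at most*
$$2\,(9R/(\beta r))^{N^*},$$
*such that for $j=1,2$ the loop $\gamma_j$ is homotopic to $\lambda^1_j\cdots\lambda^s_j$. The homotopy fixes the base point and stays in the open $2r$-neighborhood of $\gamma_j$ in $\mathcal M_j$.*

*Proof.* Put $\epsilon=\beta r/4$. Points at Euclidean distance less than $4\epsilon$ have geodesic distance less than $r$. Let $S$ be a maximal $\epsilon$-separated subset of the image of $\gamma$ that contains the base point. Comparing volumes of Euclidean balls gives $|S|\le(9R/(\beta r))^{N^*}$.

Divide $\gamma$ into arcs of Euclidean diameter less than $\epsilon$. Move each division point to a point of $S$ within distance $\epsilon$, keeping the base point fixed. Join consecutive points by shortest geodesics, using the same geodesic whenever a pair recurs. These geodesics have length less than $r$, and the resulting loop $\gamma'$ satisfies $d_{\mathcal M^*}(\gamma(t),\gamma'(t))<2r$. Since $2r<\pi$, shortest geodesics in $\mathcal M_j$ give a homotopy from $\gamma_j$ to $\gamma'_j$.

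The loop $\gamma'$ traverses a connected graph with at most $|S|$ vertices. Using a spanning tree, we can write it within this graph as a product of loops with at most $2|S|$ edges each. ∎

Our second lemma builds well-conditioned sensors. Fix a closed $(K-1)$-manifold $\Sigma$, two compact $K$-manifolds with boundary $\Sigma$ (the *caps*), and finitely many cobordisms from $\Sigma$ to $\Sigma$ (the *blocks*). A *chain of length $n$* consists of the first cap, any sequence of $n$ blocks, and the second cap, glued in order.

**Lemma 2.2.** *Every chain of length $n\ge1$ embeds in $\mathbb R^{2K+1}$ with reach at least 1, and with volume and Euclidean diameter at most $Cn$. Each piece is a translate of a fixed model, and the junctions have disjoint collars isometric to $\Sigma\times[-3,3]$. Here $C$ depends only on the caps and blocks.*

*Proof.* Embed $\Sigma$ in $\mathbb R^{2K}$. By the relative Whitney embedding theorem, each piece embeds in the slab $\mathbb R^{2K}\times[0,1]$, meeting the faces only in its boundary and coinciding there with a product of $\Sigma$ and an interval. Stack the slabs.

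Pairs of points in the same or adjacent slabs belong to one of finitely many compact smooth configurations, so the quotient in (2) is uniformly bounded for them. All other pairs are at distance at least 1, so their quotient is at most 2. A fixed dilation completes the proof. ∎

## 3 Joint manifolds that no alignment can repair

In this section $J\ge2$, and $\mathcal M_2,\dots,\mathcal M_J$ are arbitrary fixed copies of $\Theta$ with reach at least 1. We construct only $\mathcal M_1$. Positive constants $c,C$ may depend on the fixed copies and may change from line to line. They never depend on the length of the chain or on the alignment.

### 3.1 Exponential ill-conditioning

We will arrange for a loop of bounded length in $\mathcal M_1$ to wind $2^n$ times around a solid torus. If a finite cover of $\Theta$ has positive first Betti number, homology detects this winding. If $\pi_1\Theta$ is finite, as for $SO(3)$, the loop may be contractible, and we detect the winding by counting intersections with discs.

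**Lemma 3.1.** *Let $K=3$ and $\Theta=E\cup U$, where $U$ is a solid torus and $E$ is its exterior, with common boundary $T$. Suppose that $\pi_1E$ is torsion-free and that $\pi_1T\to\pi_1E$ is injective. Let $\lambda\subset\operatorname{int}U$ be a smooth knot winding $w$ times around $U$. Let $\alpha$ be a loop that is noncontractible in $\Theta$, misses $\lambda$, and crosses $T$ transversally $k<2^s$ times, where $s\ge0$ is an integer.*

*If a power $\alpha^\nu$, $\nu\ge1$, extends to a map $f:D\to\Theta$ of the disc that meets $\lambda$ transversally in $m$ points of $D$, then*
$$|w|\le(\nu+1)^s\,m .$$

*Proof.* We use induction on $s$, and may assume $m<|w|$. Make $f$ transverse to $T$ by a perturbation near $T$.

First we remove the circles of $f^{-1}(T)$. An innermost circle bounds a subdisc that maps into $E$ or into $U$. In the first case its image is contractible in $T$, by injectivity. In the second case its image is $i$ times the meridian for some integer $i$. The subdisc then has algebraic intersection $\pm iw$ with $\lambda$, which forces $i=0$. In either case we can redefine $f$ to map the subdisc into $T$ and then push it off $T$. This removes the circle and adds no intersections with $\lambda$.

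If $k=0$, then $f$ now maps into $E$ or $U$. Both have torsion-free fundamental group, so $\alpha$ is contractible, a contradiction. In particular, this settles the case $s=0$.

Otherwise $k\ge2$ is even, and $f^{-1}(T)$ consists of disjoint chords with $\nu k$ ends. Call an arc of $\partial D$ *admissible* if its endpoints lie in the same component of $D\setminus f^{-1}(T)$. Its *size* is the number of chord ends it contains. There is an admissible arc of size $\nu k$. Among those of size at least $k/2$, choose an arc $I$ of least size.

We claim that $I$ has size at most $k$. Its first chord end $a$ is joined by a chord to another end $a'\in I$.

- If $a'$ is not the last end in $I$, cutting just after $a'$ gives two smaller admissible arcs. Each has size less than $k/2$.
- If $a'$ is the last end, the arc just inside $a$ and $a'$ is admissible and has size less than $k/2$. Then $I$ has size at most $k/2+1\le k$.

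This proves the claim. After moving the endpoints of $I$ toward its first and last chord ends, we may thus regard $f|_I$ as a subarc of a single traversal of $\alpha$.

Join the endpoints of $I$ by an arc in $D$ that avoids $f^{-1}(T\cup\lambda)$, and replace $f|_I$ by the image of this arc. The new loop $\alpha'$ crosses $T$ at most $k/2$ times. It is homotopic to $\alpha$ across a subdisc of $D$, and this subdisc meets $\lambda$ at most $m$ times. Attaching $\nu$ copies of the subdisc to $D$ shows that $(\alpha')^\nu$ bounds a disc with at most $(\nu+1)m$ intersections. The induction hypothesis applies to $\alpha'$. ∎

The loss $(\nu+1)^s$ is only polynomial in $k$, because each step halves the number of crossings. This is what allows an exponential conclusion.

**Theorem 3.1.** *Suppose that either*

1. *$K\ge3$ and some finite cover of $\Theta$ has positive first Betti number, or*
2. *$K=3$ and $\Theta$ is not diffeomorphic to $S^3$.*

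*Then for every sufficiently large $V$ there is a copy $\mathcal M_1\subset\mathbb R^{2K+1}$ of $\Theta$, with $\tau_1\ge1$ and volume at most $V$, such that every alignment satisfies*
$$\beta\le e^{-cV}\qquad\text{and}\qquad\tau^*\le2e^{-cV}.$$

*Proof.* Let $U\cong S^1\times D^{K-1}$ be a solid torus in $\Theta$, to be specified below, and let $E$ be its exterior. Regard $S^1$ as the unit circle of $\mathbb C\subset\mathbb R^{K-1}$. The solenoid map
$$\iota(z,x)=(z^2,\ z/2+x/4)$$
embeds $U$ in its own interior and multiplies $\pi_1U$ by 2. Thus $\Theta$ is a chain with caps $E$ and $U_n=\iota^n(U)\cong U$, and with $n$ copies of the block $U\setminus\operatorname{int}\iota(U)$. Let $\mathcal M_1$ be the embedding given by Lemma 2.2. By (3), it suffices to show that every alignment has $\beta\le Ce^{-cn}$.

Fix an alignment and use it to identify $\mathcal M^*$, $\mathcal M_1$ and $\mathcal M_2$. Take a core circle of $U_n$ that avoids the collar. Its Euclidean diameter in $\mathcal M^*$ is at most $C$, because the cap $U_n\subset\mathcal M_1$ and the other sensors have fixed size. Apply Lemma 2.1 to this circle with $r=1$. The resulting loops lie in $U_n$, and at least one is nontrivial in $\pi_1U_n$. After a small perturbation it is a smooth embedded circle $\lambda$ winding $w$ times around $U$, with
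$$|w|\ge2^n,\qquad \ell:=\max\{1,L(\lambda)\}\le C\beta^{-N^*}. \tag{4}$$

*Case 1.* Choose $i\ge2$ such that some subgroup of index at most $i$ in $\pi_1\Theta$ has infinite abelianization. Let $G'$ be the intersection of all subgroups of index at most $i$. It has finite index and infinite abelianization, and its elements preserve orientation. Let $U$ be a tubular neighborhood of a circle representing an element of $G'$ that has infinite order in the abelianization.

Since $G'$ is characteristic, the corresponding finite cover $\widehat{\mathcal M}_2$ does not depend on the alignment. The loop $\lambda_2$ lifts to a loop whose class in $H_1(\widehat{\mathcal M}_2;\mathbb Z)$ is $w$ times a class of infinite order. Fix closed 1-forms representing a basis of $H^1(\widehat{\mathcal M}_2;\mathbb Z)$. One of them has integral of absolute value at least $|w|$ over the lift. Hence $2^n\le C\ell$, and (4) gives the result.

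*Case 2.* We use three results on closed 3-manifolds.

- A simply connected one is $S^3$ (Perelman; see [15]).
- One with infinite fundamental group has a finite cover with positive first Betti number (geometrization and Agol's theorem [16]; see [15]).
- An orientable one contains a knot with hyperbolic complement (Myers [17], with Thurston's hyperbolization theorem).

By Case 1 and the first two results, we may assume that $\pi_1\Theta$ has finite order $\nu\ge2$. Then $\Theta$ is orientable. Let $U$ be a tubular neighborhood of a hyperbolic knot, so that $E$ satisfies the hypotheses of Lemma 3.1. It remains to find a suitable loop $\alpha$.

Independently of the alignment, fix a noncontractible embedded circle $\alpha_0\subset\mathcal M_2$ and a smooth map $f_0:D\to\mathcal M_2$ with boundary $\alpha_0^\nu$. Let $g_v(x)$ be the point of $\mathcal M_2$ nearest to $x+v$, where $v$ is uniformly distributed in a small fixed ball of $\mathbb R^{N_2}$. Each $g_v$ is a diffeomorphism close to the identity. Each map $v\mapsto g_v(x)$ is a submersion, so $g_v(x)$ has uniformly bounded density.

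The preimage of $\lambda$ under the fixed submersion $(z,v)\mapsto g_v(f_0(z))$ has $N_2$-dimensional volume at most $C\ell$. Projecting to $v$ and using Sard's theorem and the area formula, we see that $g_vf_0$ is almost surely transverse to $\lambda$, with at most $C\ell$ intersections on average.

For $\delta\le1$, the curves $\alpha_0$ and $\lambda$ are covered in $\mathcal M_2$ by $C/\delta$ and $C\ell/\delta$ balls of radius $\delta$. A given moved center lies within $C\delta$ of a given fixed center with probability at most $C\delta^3$. So $g_v\alpha_0$ comes within $\delta$ of $\lambda$ with probability at most $C\ell\delta$.

Take $\delta=c/\ell$ with $c$ small. Then for some $v$, the disc $g_vf_0$ meets $\lambda$ transversally at most $C\ell$ times, and the $\delta$-neighborhood $A$ of $g_v\alpha_0$ in $\mathcal M_2$ misses $\lambda$. Moreover, $A$ is a solid torus with a $C$-Lipschitz retraction onto its core.

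Apply Lemma 2.1 to $g_v\alpha_0$ with $r=\delta/2$ and $R=Cn$. One of the resulting loops, say $\alpha$, is noncontractible in $\Theta$. It lies in $A$, and its length in $\mathcal M^*$ is at most
$$\ell':=C(n\ell/\beta)^{N^*}.$$
It winds at most $C\ell'$ times around $A$. Therefore $\alpha^\nu$ bounds a disc, made from an annulus in $A$ and copies of $g_vf_0$, that meets $\lambda$ at most $C\ell\ell'$ times.

Finally, $T$ has a product collar in $\mathcal M_1$. Averaging over the collar gives a parallel copy of $T$ that $\alpha$ crosses transversally at most $\ell'$ times. Lemma 3.1, applied with this copy, and (4) give
$$2^n\le C\ell\ell'\,(2\ell')^{\log_2(\nu+1)}\le(Cn/\beta)^C.$$
Hence $\beta\le Ce^{-cn}$. ∎

### 3.2 Noncomputable ill-conditioning

By Lemma 2.1, a lower bound on $\beta$ supplies generators of the fundamental group that are short in two sensors at once. We will choose groups for which such generators certify an isomorphism, although isomorphism is undecidable. The groups come from the following result, which builds on work of Mihailova. Levitt credits a similar earlier result to Zimmermann.

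**Lemma 3.2** (Levitt [14, Lemma 2]). *There are $h_1,\dots,h_{14}\in GL_4(\mathbb Z)$ with the following property. For $h\in GL_4(\mathbb Z)$, let $G_h=\mathbb Z^4\rtimes\mathbb F_{15}$, where the generators of the free group $\mathbb F_{15}$ act by $h_1,\dots,h_{14},h$. No algorithm decides, given $h$, whether $G_h\cong G_I$, where $I$ is the identity matrix.*

**Lemma 3.3.** *Given $h$ and finitely many pairs of words $(u_i,u_i')\in G_h\times G_I$, one can decide whether the $u_i$ generate $G_h$ and $u_i\mapsto u_i'$ extends to an isomorphism.*

*Proof.* Normal forms in the semidirect product solve the word problem, uniformly in $h$.

To test whether a list generates, apply Nielsen reduction to its image in $\mathbb F_{15}$, performing the same moves on the list itself. Either the image does not generate $\mathbb F_{15}$, or the list becomes a lift of the free basis together with elements $z_1,z_2,\ldots\in\mathbb Z^4$. In the second case, the list generates exactly when the smallest $\mathbb F_{15}$-invariant subgroup containing the $z_i$ is $\mathbb Z^4$. We compute that subgroup by repeatedly adjoining images under the fifteen matrices and their inverses. The process stops because ascending chains of subgroups of $\mathbb Z^4$ stabilize.

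If both $(u_i)$ and $(u_i')$ generate, an exhaustive search expresses the standard generators of each group in terms of them. This determines the only candidates for the isomorphism and its inverse. The word problem decides whether they respect the relations, are mutually inverse, and match $u_i$ with $u_i'$. ∎

Next we realize these groups by chains. The use of empty relators in the proof is due to Markov [13].

**Lemma 3.4.** *Fix $K\ge4$. For each $h$ there is a closed connected $K$-manifold $\mathcal M(h)\subset\mathbb R^{2K+1}$ with fundamental group $G_h$, and an integer $n$ computable from $h$, such that:*

1. *the reach is at least 1, and the volume and Euclidean diameter are at most $Cn$;*
2. *a based loop of length $\ell$ represents a word of length at most $C2^n(\ell+1)$;*
3. *if $G_h\cong G_I$, then $\mathcal M(h)$ is diffeomorphic to $\mathcal M(I)$.*

*Proof.* Given a finite presentation $P$, take a $(K+1)$-dimensional 1-handlebody with one handle per generator, and give it a spin structure. Attach a 2-handle along each relator, using the one of the two framings over which the spin structure extends. Call the result $Z(P)$. Its boundary has the fundamental group presented by $P$.

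The diffeomorphism type of $Z(P)$ depends only on $P$. Indeed, homotopic links are isotopic in dimension $K\ge4$, and twists of the 1-handles act transitively on spin structures and trivially on $\pi_1$. Two moves on $P$ leave $Z(P)$ unchanged:

- multiplying a relator by a conjugate of another relator or of its inverse, which is a handle slide;
- adding a generator together with a relator expressing it in the old generators, which adds a cancelling pair of handles.

By the first move, an empty relator can be turned into any consequence of the other relators.

The standard presentation of $G_h$ has 19 generators and 66 relators. Let $P_h$ be this presentation with $19+66$ empty relators added. Suppose $G_h\cong G_I$, and fix an isomorphism. Starting from $P_h$, add the generators of $P_I$ by the second move. Then use the empty relators to add the 66 relators of $P_I$ and the 19 expressions of the old generators in the new ones. The symmetric procedure leads from $P_I$ to the same presentation. Hence $\partial Z(P_h)\cong\partial Z(P_I)$, which will give property 3.

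We now exhibit $\partial Z(P_h)$ as a chain. Write $P_h=\langle x_j\mid r_i\rangle$, and let $n$ be the total length of the relators. The two moves transform $P_h$ into
$$\langle x_j,y_i\mid y_i,\ y_ir_i\rangle .$$
Let $H$ be the $K$-dimensional spin 1-handlebody on the generators $x_j,y_i$, and let $\Sigma=\partial H$. These do not depend on $h$, and $\pi_1\Sigma=\pi_1H$.

For each substitution $y_i\mapsto y_ix_j^{\pm1}$, fix a diffeomorphism of $H$ that induces it by sliding a 1-handle and that fixes a base point of $\Sigma$. After composing with twists, we may assume that it preserves the spin structure. A composition $\phi$ of $n$ of these diffeomorphisms sends each $y_i$ to $y_ir_i$.

Build $Z(P_h)$ from $H\times[0,1]$ by attaching 2-handles along fixed circles representing the $y_i$ in $H\times\{0\}$, and along their $\phi$-images in $H\times\{1\}$. If $Q$ denotes $H$ after surgery on the fixed circles, then
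$$\partial Z(P_h)\cong Q\cup_{\phi|_\Sigma}Q .$$
This is a chain with two caps $Q$ and $n$ blocks, each a mapping cylinder of one of finitely many diffeomorphisms of $\Sigma$. Let $\mathcal M(h)$ be its embedding from Lemma 2.2, with base point on the first junction. Property 1 follows.

For property 2, join the base points of the junctions by the product arcs in the blocks. Cut the given loop into at most $\ell+1$ arcs of length at most 1. Join each division point to the base point of a junction by a path of bounded length in its own piece. Each arc then gives a loop of bounded length in two adjacent pieces.

The group $\pi_1\Sigma$ surjects onto the fundamental group of each piece, and there are finitely many configurations of two pieces. So each of these loops is a word of bounded length in the generators of one junction. Passing through a block at most doubles word length. Rewriting all the words at the first junction and deleting the letters $y_i$ gives property 2. ∎

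**Theorem 3.2.** *For every $K\ge4$ there is a closed $K$-manifold $\Theta$ with the following property. Fix copies $\mathcal M_2,\dots,\mathcal M_J$ with reach at least 1 and a computable function $F:\mathbb N\to\mathbb N$. Then there are an integer $V$ and a copy $\mathcal M_1\subset\mathbb R^{2K+1}$, with $\tau_1\ge1$ and volume at most $V$, such that every alignment satisfies*
$$1/\beta>F(V)\qquad\text{and}\qquad1/\tau^*>F(V).$$

*Proof.* Take $\Theta=\mathcal M(I)$. By (3), and since $F$ may be replaced by $2F+2$, it suffices to prove the statement about $\beta$. Suppose that it fails for $F$. We take all constants below to be integers.

If $G_h\cong G_I$, then $\mathcal M_1=\mathcal M(h)$ is a copy of $\Theta$. It therefore has an alignment with $1/\beta\le F(Cn)$. By Lemma 2.1 with $r=1$ and $R=Cn$, the group $\pi_1\mathcal M^*$ is generated by loops of length at most
$$\ell=(Cn\,F(Cn))^{N^*}.$$
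Their projections to $\mathcal M_1$ are words $u_i$ of length at most $C2^n(\ell+1)$ that generate $G_h$. Join their projections to $\mathcal M_2$ to a fixed base point by one shortest path. Since $\mathcal M_2$ is fixed, this gives words $u_i'$ of length at most $C(\ell+1)$ in $G_I$. The isomorphism induced by $\psi_2$ sends $u_i$ to $u_i'$.

These bounds on word length can be computed from $h$, whether or not $G_h\cong G_I$. There are finitely many sets of pairs of words within the bounds, and Lemma 3.3 tests each one. Some set passes exactly when $G_h\cong G_I$. This contradicts Lemma 3.2. ∎

## 4 Joint manifolds of spheres and surfaces

We now show that alignment does restore (1), up to a constant, for two sensors with simpler topology. The joint manifold can be well conditioned even where one sensor barely responds to some direction of motion, provided the other sensor responds to it. The following lemma makes this precise. We regard $\Theta$ as a fixed submanifold of a Euclidean space.

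**Lemma 4.1.** *Suppose $\tau_1,\tau_2\ge1$. Let $f_j:\mathcal M_j\to\Theta$ be diffeomorphisms whose second derivatives along unit-speed geodesics have norm at most $A$. Suppose that, whenever $f_1(p_1)=f_2(p_2)$, every tangent vector $\xi$ of $\Theta$ at that point can be written as*
$$\xi=df_1(v_1)-df_2(v_2),\qquad\|(v_1,v_2)\|\le A\|\xi\|.$$
*Then the alignment $f_2^{-1}\circ f_1$ has $1/\tau^*\le4(1+A^2)$.*

*Proof.* Let $p,q\in\mathcal M^*$. If $\|p-q\|>1/2$, the quotient in (2) is less than 4. Otherwise write $q_j=\exp_{p_j}(v_j)$, where $v=(v_1,v_2)$ has norm at most $2\|p-q\|$. Taylor's theorem gives
$$\|q-p-v\|\le\tfrac12\|v\|^2,\qquad\|df_1(v_1)-df_2(v_2)\|\le\tfrac A2\|v\|^2 .$$
The tangent space $T_p\mathcal M^*$ is the kernel of $(v_1,v_2)\mapsto df_1(v_1)-df_2(v_2)$. By hypothesis, $v$ is within $A^2\|v\|^2/2$ of this kernel. Thus $\operatorname{dist}(q-p,T_p\mathcal M^*)\le2(1+A^2)\|p-q\|^2$. ∎

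In the rest of this section, constants depend only on $\Theta$. Call an embedding *controlled* if its first two derivatives and the inverse of its differential are bounded by such a constant. If $\tau\ge1$, the bound on geodesic acceleration shows that orthogonal projection to a tangent space is a controlled chart on a ball of fixed radius. We call this a *tangent chart*.

For surfaces we need to control a neighborhood of a graph that carries all the topology. A *ribbon* is a surface glued from vertex pieces and bands. A vertex piece is either the rectangle $[0,1]\times[-1,1]$, with two ends, or a fixed flat Y-shaped region with three straight ends of width 2. A band is a rectangle $[0,\ell]\times[-1,1]$ of any length $\ell\ge1$. The ends of the bands are glued isometrically to the ends of the vertex pieces, each end being used once.

We use Bowditch's theorem [18]: a Riemannian manifold has a triangulation that is bi-Lipschitz to a complex of unit regular simplices, with a constant depending only on the dimension and on bounds for the curvature and injectivity radius. The smoothing by compactness below is of the kind used in [19].

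**Lemma 4.2.** *Let $\Theta$ be a surface other than $S^2$, and let $\mathcal M$ be a copy with reach at least 1. Some ribbon with at most $C$ vertex pieces has a controlled embedding in $\mathcal M$ whose complement is an open disc.*

*Proof.* Take Bowditch's triangulation, and subdivide it a fixed number of times so that any two adjacent triangles lie well inside a tangent chart. From the dual graph, delete the edges that cross a spanning tree of the triangulation, and then prune leaves. The remaining graph $Y$ has degrees 2 and 3, and its complement is an open disc.

Around each vertex of $Y$ take a round disc of small fixed radius in its tangent chart. Trim each edge to an arc that joins two discs and avoids their interiors. By the bi-Lipschitz bound, these arcs are at distance at least $c$ from one another and from the discs they do not join.

Read one arc and its two discs in a single tangent chart. The arc is uniformly bi-Lipschitz, and the slightly enlarged discs have controlled parametrizations. By the Arzelà–Ascoli theorem, these data range over a precompact set, in the $C^0$ topology for the arc and the $C^1$ topology for the discs.

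For any datum in the closure, choose a thin $C^1$ embedded band within distance $c/3$ of the arc. We require it to leave each disc as a straight radial strip in that disc's coordinates, and otherwise to avoid the discs. Approximate it in $C^1$ by a smooth band. For all nearby data, a fixed cutoff function splices this smooth band to their radial strips. The result is an embedding because embeddings are $C^1$-open, and its second derivatives are bounded because those of the strips are. Finitely many such neighborhoods cover the closure. After narrowing the strips to a common width, we therefore have controlled bands for all edges.

In each disc the two or three strips arrive at uniformly separated angles. The same compactness argument joins them by a controlled vertex piece.

The core graph of the resulting ribbon is homotopic to $Y$, since each edge was changed within a chart. Its inclusion thus induces an isomorphism on $H_1(\,\cdot\,;\mathbb Z/2)$. The complement is therefore connected with Euler characteristic 1, so it is a disc.

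Finally, $Y$ has $2-2\chi(\Theta)$ vertices of degree 3. Absorb the rectangular vertex pieces into longer bands, keeping one if there are no vertices of degree 3. ∎

**Theorem 4.1.** *Let $\Theta$ be a sphere $S^K$, $K\ge1$, or a closed surface. There is $c>0$, depending only on $\Theta$, such that any two copies of $\Theta$ have an alignment with*
$$\tau^*\ge c\min\{\tau_1,\tau_2\}.$$

*Proof.* Rescale so that $\min\{\tau_1,\tau_2\}=1$.

We first show how to suppress the part of a diffeomorphism that we do not control. Let $B'\subset B$ be the balls of radii 1 and 3 in a fixed chart of $\Theta$. Let $\zeta$ be a smooth nondecreasing function equal to 0 on $[0,1]$ and to 1 on $[2,3]$. For $0<\epsilon\le1$, the map
$$s_\epsilon(z)=\big(\epsilon+(1-\epsilon)\zeta(\|z\|)\big)z$$
extends by the identity to a diffeomorphism of $\Theta$. Its first two derivatives are bounded independently of $\epsilon$.

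Suppose that a diffeomorphism $g:\mathcal M\to\Theta$ is controlled outside $g^{-1}(B')$. On $g^{-1}(B')$, the derivatives of $s_\epsilon g$ tend to zero with $\epsilon$. So, for $\epsilon$ small enough depending on $g$, the first two derivatives of $f=s_\epsilon g$ are bounded by $C$ everywhere. Outside $g^{-1}(B)$ we still have $f=g$.

*Spheres.* Choose disjoint round balls $B_1,B_2\subset S^K$, with smaller concentric balls $B_1',B_2'$. Map a ball of fixed radius in a tangent chart of $\mathcal M_j$ onto $S^K\setminus\operatorname{int}B_j'$ by a controlled diffeomorphism. By the disc theorem [20], this extends to a diffeomorphism $g_j:\mathcal M_j\to S^K$. Form $f_j$ as above. Every point of $S^K$ lies outside $B_j$ for some $j$, and there $df_j$ has bounded inverse. Lemma 4.1 applies.

*Other surfaces.* Take ribbons $\mathcal R_j\subset\mathcal M_j$ from Lemma 4.2. Let $\mathcal R_j^0$ be the same ribbon with every band shortened to length 1. There are only finitely many possibilities for $\mathcal R_j^0$. Capping it with a disc $B_j'$ gives a surface diffeomorphic to $\Theta$. Let $B_j$ be a slightly larger disc, and let $\Gamma_j$ be the union of the middle segments $\{1/2\}\times[-1,1]$ of the bands.

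For each pair of possibilities, fix identifications of the capped surfaces with $\Theta$ such that

- $B_1$ misses $B_2\cup\Gamma_2$, and $B_2$ misses $\Gamma_1$;
- $\Gamma_1$ is transverse to $\Gamma_2$.

To do so, first place $B_1$, then push $\Gamma_1$ off $B_2$ by an isotopy supported away from $B_1$, and then perturb. Let $S_j$ be the union of the strips $[1/2-\eta,1/2+\eta]\times[-1,1]$ in the bands. For a small fixed $\eta$, the disjointness conditions still hold with $S_j$ in place of $\Gamma_j$. Moreover, the segments $\{u\}\times[-1,1]$ in $S_1$ and $S_2$ meet only at angles bounded below.

Map $\mathcal R_j$ to $\mathcal R_j^0$ by the identity on vertex pieces and by $(u,v)\mapsto(\sigma(u),v)$ on each band. Here $\sigma:[0,\ell]\to[0,1]$ is a diffeomorphism with
$$0<\sigma'\le1,\qquad|\sigma''|\le C/\eta,\qquad\sigma'=1\ \text{ wherever }|\sigma-1/2|\ge\eta .$$
For example, let $0\le b\le1$ be a bump function on $[1/2-\eta,\ \ell-1/2+\eta]$ that equals 1 except within $\eta/2$ of the ends, and set $\sigma'=1-(\ell-1)b/\!\int b$.

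Diffeomorphisms of the circle extend over the disc, so this map extends to a diffeomorphism $g_j:\mathcal M_j\to\Theta$. Its first two derivatives are bounded by $C$ on $\mathcal R_j$. That is all the suppression step uses, so we obtain $f_j$ with these derivatives bounded everywhere.

Outside $B_j\cup S_j$, the differential $df_j$ has bounded inverse. A point that lies in $B_j\cup S_j$ for both $j$ lies in $S_1\cap S_2$ and in neither disc. There the vectors $df_1(\partial_v)$ and $df_2(\partial_v)$ have lengths bounded below and are uniformly transverse. In each case the hypothesis of Lemma 4.1 holds with $A=C$. ∎

Combining this with Theorem 3.1 settles the question for closed parameter spaces of dimension at most three.

**Corollary 4.1.** *Let $K\le3$. There is a constant $c(\Theta)>0$ such that any two copies of $\Theta$ can be aligned with $\tau^*\ge c(\Theta)\min\{\tau_1,\tau_2\}$ if and only if $K\le2$ or $\Theta\cong S^3$. In all other cases, the loss can be exponential in the volume.*

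## 5 Discussion

Well-conditioned sensors need not have any well-conditioned joint manifold. A guarantee that depends on $\tau^*$, or on the accuracy of Isomap's local distances, therefore needs an assumption linking the sensors, such as the isometry assumption made elsewhere in [5]. A better alignment algorithm cannot replace such an assumption. Our theorems concern conditioning only. They give no lower bound on the number of random projections, since a projection that works for the product of the components also works for every joint manifold.

Three questions remain open. We have not proved an exponential upper bound valid for all copies of a fixed 3-manifold, so the worst case there could be larger than Theorem 3.1 shows. We have not determined how the constant for surfaces depends on the genus. Finally, we do not know whether a parameter space of dimension $K\ge4$ that is not a homotopy sphere can satisfy the conclusion of Theorem 4.1.
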